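# Routing in a two-stage queueing system with many servers and general service times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-stage clearing system in which each of $N$ servers stays with its job through both stages. After the first stage, the pair goes either to a parallel station or to a faster shared station with $C$ positions, where it may have to wait. Earlier work on this model assumes exponential service times. We allow any distributions with finite means and densities of bounded variation. We let first the backlog and then $N$ tend to infinity, with $C$ proportional to $N$ and the shared station not critically loaded.

In this limit we determine the optimal clearing rate, which is of order $N$, up to $o(1)$, and give an explicit policy that attains it. Both depend on the distributions only through their means. The policy combines a queue-length threshold with a floor on the number of servers that last used the shared station.

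The floor cannot be omitted in general. For suitable uniform service times, the rule that never waits keeps the servers synchronized forever. Its cost then exceeds the optimum by an arbitrarily large factor, although it loses only $O(1)$ throughput under exponential times with the same means.

## 1 Introduction

Consider a facility where a server screens each job and then finishes it in one of two ways. It can work alone and start at once, or it can use a faster shared resource. If that resource is occupied, the server waits with the job and does no other work. A nurse practitioner deciding whether to consult a physician faces this choice.

Lu, Lewis and Pender [1] introduced this model. They studied its optimal policy for large backlogs with two servers, one shared position and exponential service times. In most of their numerical regimes, the best heuristic was to use the shared resource exactly when it is free. They left two questions: how to control a system with more servers and more shared positions, and how to design simple policies that perform well.

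We answer both questions for large systems, without the exponential assumption. Dropping that assumption creates two difficulties. The controller can now use the elapsed times of all $N$ services. Moreover, servers circulate, so current decisions shape the future arrivals at the shared station and can bunch them together.

Our results assume finite means, densities of bounded variation, and a number of shared positions proportional to $N$. The backlog tends to infinity before $N$ does.

1. Suppose the shared station is faster and is the bottleneck, with load $\rho>1$. Let $m_1$ and $m_2$ be the mean times for working alone and for using the shared station. The unavoidable loss of capacity is about $\log_\rho(m_1/m_2)$ servers, and we find its exact limit. An explicit policy attains this limit, so knowledge of elapsed times has no asymptotic value. If $\rho<1$, always using the shared station is optimal to the same precision.
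2. For $\rho>1$, our policy makes the occupancy of the shared station asymptotically a reflected geometric variable. A policy with bounded loss can produce only mixtures of such laws.
3. A threshold alone can fail. For suitable nearly constant service times, the best heuristic of [1] achieves an arbitrarily small fraction of the optimal throughput. It can lose a fixed fraction even when its threshold is the asymptotically correct one.

Section 2 reviews related work. Section 3 describes the model and states the results. Section 4 gives examples and Section 5 concludes. The proofs are in Appendix A.

## 2 Literature review

Clearing models of tandem queues with flexible servers have a long history; see [4] and the references in [1]. The closest work is [1], together with a single-stage model [2] and a multi-server telehealth model [3] by the same authors. These papers use exponential service times and argue through the optimality equations.

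The decision at the shared station is a form of admission control, for which threshold rules go back to Naor [5]. Sanders et al. [6] obtain asymptotically optimal thresholds for Markovian many-server queues. Zhong, Ward and Puha [7] allow general service times and prove long-run optimality on the fluid scale. In those models, arrivals are exogenous. Here they depend on past decisions, and we resolve the long-run cost to within $o(1)$ servers.

The geometric law for idle servers in an overloaded loss system is classical [8], and the separation of time scales behind it is developed in [9]. We use the decomposition of a many-server process into a convolution and a martingale sum, as in [10, 11]. Long-time behavior with general service times is delicate even in open systems [12, 13, 14]. We control it by combining the Paley–Wiener theorem [19] with a minimum principle that the floor makes available. In form, our policy resembles the dual-index rules of inventory theory [18], which track both stock on hand and stock in the pipeline.

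Oscillation is known to arise from deterministic service [15], from chattering controls [16] and from weakly coupled periodic processes [17]. In our example it is sustained by overflow routing, and it persists on every sample path despite continuous noise.

## 3 Model description and main results

There are $N$ servers and $i\ge N$ jobs. At time zero every server begins a screening at Station 0. When a screening ends, the server and its job are routed to Station 1 or Station 2. Service at Station 1 begins at once. Station 2 serves at most $C\le N$ pairs at a time, and further pairs wait there. After its second-stage service, a server immediately screens another job if one remains. Services are non-preemptive, and no position at Station 2 is empty while a pair waits.

Service times are independent. Those at Station $a$ have distribution $G_a$ and mean $m_a$. A *policy* may use the entire past and may randomize, but it learns a service time only when that service ends.

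Each job at Station $a$, waiting or in service, costs $h_a$ per unit time, where $h_0>0$ and $h_1,h_2\ge0$. Let $v^\phi(i)$ be the expected total cost under policy $\phi$, and let $v(i)=\inf_\phi v^\phi(i)$.

**Assumption 3.1.** Each $G_a$ has a finite mean and a density $g_a$ of bounded variation.

This covers every bounded unimodal density with a finite mean, as well as phase-type distributions.

**Assumption 3.2.** We have $m_2<m_1$. The distributions are fixed, $N\to\infty$, and $C/N\to c\in(0,1]$.

If $m_1\le m_2$, always choosing Station 1 already gives the largest possible throughput $N/(m_0+m_1)$.

Let $\ell$ be the number of pairs at Station 2, and put
$$Y=\ell-C,\qquad Q=Y^+,\qquad I=Y^-.$$
Thus $Q$ servers are waiting and $I$ positions are empty. Define
$$\gamma=\frac C{m_2},\qquad \beta=\frac{m_1}{m_2}-1,\qquad \theta=\frac{N+\beta C}{m_0+m_1},\qquad \rho=\lim_{N\to\infty}\frac\theta\gamma,\qquad n^*=\gamma(m_0+m_2).$$
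Here $\gamma$ is the capacity of Station 2, and $\theta$ would be the throughput if Station 2 were always exactly full. Keeping it full takes $n^*$ servers, and $\theta>\gamma$ if and only if $N>n^*$.

Call a server *marked* if it has not yet been routed or if its latest routing was to Station 2. Let $J$ be the number of marked servers at Station 0, and set
$$F=\min\{N,\lfloor n^*-N^{2/3}\rfloor\}.$$

**Definition 3.3.** For an integer $b\ge0$, the policy $\phi_b$ chooses Station 2 if and only if
$$\ell<C+b\qquad\text{or}\qquad \ell+J<F,$$
where the counts exclude the deciding server.

The number of marked servers is $\ell+J$. While the backlog lasts, the second condition keeps this number at or above the *floor* $F$. The *never-wait rule*, Policy 5 in [1], chooses Station 2 if and only if $\ell<C$.

### 3.1 Main results

**Theorem 3.1.** Suppose Assumptions 3.1 and 3.2 hold and $\rho\ne1$.

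1. If $\rho>1$, put
$$b^*=\Big\lfloor\log_\rho\frac{m_1}{m_2}\Big\rfloor,\qquad L^*=b^*+\frac{(m_1/m_2)\rho^{-b^*}-1}{\rho-1},\qquad \Theta=\theta-\frac{L^*}{m_0+m_1}.$$
2. If $\rho<1$, put $b^*=0$ and $\Theta=N/(m_0+m_2)$. In this case $\phi_{b^*}$ always chooses Station 2 once $N$ is large.

In either case, for every $\epsilon>0$, all sufficiently large $N$, and all $i\ge i_0(N,\epsilon)$,
$$\frac{h_0i^2}{2(\Theta+\epsilon)}\le v(i)\le v^{\phi_{b^*}}(i)\le\frac{h_0i^2}{2(\Theta-\epsilon)}. \tag{3.1}$$

Since $\Theta$ is of order $N$, the relative optimality gap for large backlogs is $o(1/N)$. When $\rho>1$, the rate $\Theta$ is the value of $\theta$ with $L^*$ servers removed.

The next theorem explains this constant. For $\rho>1$ and $b\in\mathbb Z$, let
$$\pi_b(y)=(1-1/\rho)\rho^{y-b}\,\mathbf 1\{y\le b\},\qquad \hat\pi_T(y)=\frac1T\int_0^T\mathbf 1\{Y(t)=y\}\,dt.$$

**Theorem 3.2.** Suppose Assumptions 3.1 and 3.2 hold, $\rho>1$, and the backlog is infinite.

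1. Take any policies and any horizons $T_N\to\infty$ for which $\sum_y|y|\,\mathbb E\hat\pi_{T_N}(y)$ stays bounded. Every limit point of $\mathbb E\hat\pi_{T_N}$ is a mixture of the laws $\pi_b$, $b\in\mathbb Z$.
2. Under $\phi_b$, for any fixed $b\ge0$,
$$\lim_{N\to\infty}\limsup_{T\to\infty}\ \mathbb E\sum_y(1+|y|)\,|\hat\pi_T(y)-\pi_b(y)|=0.$$

A waiting server wastes one server's worth of capacity, and an empty position wastes $\beta$. The loss under $\pi_b$ is therefore $L(b)=\sum_y(y^++\beta y^-)\pi_b(y)$. For $b\ge0$,
$$L(b)=b+\frac{(1+\beta)\rho^{-b}-1}{\rho-1},\qquad L(b+1)-L(b)=1-(1+\beta)\rho^{-b-1}. \tag{3.2}$$
Also $L(b)>L(0)$ for $b<0$. Hence $L^*=L(b^*)=\min_bL(b)$.

The proof shows that the floor is almost never active in the long run. The last theorem shows why it is nevertheless needed.

**Theorem 3.3.** Consider the never-wait rule with an infinite backlog.

1. Under Assumption 3.2, with exponential service times and $\rho>1$, its long-run throughput is $\theta-O(1)$.
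2. Let $k,r\ge2$ be integers and let $N=kC$, for any $C\ge1$. Suppose that
$$0<4\Delta<\min\{m_0,m_2\},\qquad m_0+m_1=r(m_0+m_2)-\Delta,$$
and that every service time at Station $a$ is within $\Delta/(8rk)$ of $m_a$. Then on every sample path, at most $\chi\theta t+O(N)$ screenings are completed by time $t$, where
$$\chi=\frac{k-1+r}{k-1+m_1/m_2}.$$

If the distributions in Statement 2 also satisfy Assumption 3.1 and $\rho>1$, then the never-wait rule costs at least $(1/\chi-o(1))\,v(i)$, as $i\to\infty$ and then $N\to\infty$.

The mechanism in Statement 2 is a resonance. The servers reach the decision point in a bunch. The earliest $C$ use Station 2 and complete $r$ short cycles, while the others complete one long cycle. The long cycle is shorter than $r$ short ones by $\Delta$, so the late servers gain on the early ones. This correction keeps the bunch together, and Station 2 stands empty between waves.

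The proofs of Theorems 3.1 and 3.2 have three parts. First, under every policy the completion rates respond linearly to $Q$ and $I$, through an integrable kernel. A small loss therefore forces these rates to be close to $\theta$ and $\gamma$, and counting level crossings gives the lower bound. Second, the floor makes the average of $I$ a small fraction of $N$, whatever bunching has occurred. Third, once $I$ has been small for a while, it remains small with overwhelming probability.

## 4 Numerical examples

The values in this section are evaluations of the formulas above. Table 4.1 takes $m_0=m_2=1$ and $m_1=3$. Each column applies to all distributions with these means that satisfy Assumption 3.1.

**Table 4.1.** Limiting number of servers lost.

| $N/C$ | 2.4 | 3 | 4 | 6 | 14 |
|---|---|---|---|---|---|
| $\rho$ | 1.1 | 1.25 | 1.5 | 2 | 4 |
| Optimal threshold $b^*$ | 11 | 4 | 2 | 1 | 0 |
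| Optimal loss $L^*$ | 11.51 | 4.92 | 2.67 | 1.50 | 0.67 |
| Loss $L(0)$ under $\phi_0$ | 20 | 8 | 4 | 2 | 0.67 |

Some regularity of the distributions is necessary. If all service times are constant and $m_0=m_2$, dedicating $2C$ servers to Station 2 and the rest to Station 1 loses nothing in the long run.

The next two examples use Theorem 3.3 with uniform distributions, $m_2=1$ and $\Delta=1/5$.

**Example 1 (unbounded cost ratio).** For an integer $d\ge1$, let $m_0=d$, $r=d+1$ and $k=d+2$. Then $m_1=d^2+d+4/5$, $\rho>1$ and $\chi\le2/(d+1)$. The never-wait rule is asymptotically at least $(d+1)/2$ times as costly as the optimum.

**Example 2 (the correct threshold is not enough).** Let $m_0=1$, $r=2$ and $k=9$. Then $m_1=2.8$ and $\rho=54/19>2.8$, so $b^*=0$. The never-wait rule is thus the asymptotically optimal policy $\phi_0$ with its floor removed. Here $\chi=25/27$, so removing the floor raises the limiting cost by at least 8%.

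## 5 Conclusions

For large systems with large backlogs, away from critical load and under Assumption 3.1, three means determine both the optimal clearing rate and a policy that attains it. A queue-length threshold makes the correct local decisions, and a floor prevents the servers from staying bunched. Three questions remain open.

1. **Finite systems.** The limits are iterated. We give no rate of convergence and do not identify an exactly optimal policy for fixed $N$.
2. **Critical load.** The case $\rho=1$ is not covered.
3. **Positive thresholds without a floor.** We prove permanent synchronization only for threshold zero.

## A Appendix

### A.1 Preliminaries for Theorems 3.1 and 3.2

Assumptions 3.1 and 3.2 hold in Sections A.1–A.4, and $N$ is large. The backlog is infinite unless stated otherwise. Processes and densities are right-continuous and vanish at negative times. Constants $K$ may change from line to line. They may depend on the distributions, on $c$, on $b$ and on a moment order $p$, but not on $N$, time or the policy.

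We consider four *streams* of services: those at Stations $a=0,1,2$, and the screenings by marked servers, indexed by $a=\star$, with $G_\star=G_0$. In stream $a$, let $\tau_n$ and $S_n$ be the start time and duration of the $n$th service. Let $A_a(t)$ and $D_a(t)$ count starts and completions by time $t$, and put $X_a=A_a-D_a$. Thus
$$X_2=C-I,\qquad X_\star=J,\qquad X_0+X_1+X_2+Q=N.$$
We write $D_a(s,t]=D_a(t)-D_a(s)$.

For a finite signed measure $\kappa$ on $[0,\infty)$, put $\kappa*f(t)=\int f(t-s)\,\kappa(ds)$. For a distribution $G$, let $\bar G=1-G$ on $[0,\infty)$ and $\bar G=0$ elsewhere. Write $G_{01}=G_0*G_1$ and $G_{02}=G_0*G_2$. For a function $\psi$ vanishing on $(-\infty,0)$, define
$$\langle\psi\rangle_a(t)=\sum_n\psi(t-\tau_n),\qquad \lambda_a=\langle g_a\rangle_a,\qquad M_a=X_a-\langle\bar G_a\rangle_a.$$
Then $\kappa*\langle\psi\rangle_a=\langle\kappa*\psi\rangle_a$, and
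$$A_a-G*A_a=\langle\bar G\rangle_a,\qquad D_a(t)=G_a*A_a(t)-M_a(t)=\int_0^t\lambda_a(s)\,ds-M_a(t). \tag{A.1}$$

A process $R$ is *small* if, for every $p\ge1$ and uniformly over policies,
$$\sup_t\Big\|\sup_{s\in[t,t+1]}|R(s)|\Big\|_p=O(N^{3/5}).$$
A process is *negligible* if its absolute value is at most a small process plus $N\omega(t)$, where $\omega$ is a fixed bounded function tending to zero. Both classes are closed under sums and under convolution with a fixed finite measure, by Minkowski's inequality and dominated convergence. We write $\approx$ for equality on $[0,\infty)$ up to a negligible process.

**Lemma A.1.** Fix a stream $a$ and any policy.

1. Let $f(\tau,s)\in[0,1]$ be measurable and vanish for all large $\tau$. Put $Z=\sum_nf(\tau_n,S_n)$ and $\tilde Z=\sum_n\int f(\tau_n,s)\,G_a(ds)$. For every real $\alpha$,
$$\mathbb E\exp\{\alpha Z-(e^\alpha-1)\tilde Z\}\le1. \tag{A.2}$$
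If $Z\le N$ surely, then $\|Z-\tilde Z\|_p=O(\sqrt N)$ for every $p$.
2. The process $M_a$ is small. There is a small process $R\ge0$ such that $A_a(t)-A_a(t-1)$ and $\lambda_a(t)$ are at most $KN+R(t)$. Also $\mathbb EA_a(T)\le KN(T+1)$.

*Proof.* Generate the durations in the stream from one i.i.d. sequence. Then $\tau_n$ is determined by $S_1,\dots,S_{n-1}$ and by randomness independent of that sequence. Since $e^{\alpha x}\le1+(e^\alpha-1)x$ on $[0,1]$, the partial sums in (A.2) give a supermartingale. Fatou's lemma yields (A.2).

If $Z\le N$ and $\alpha=\pm N^{-1/2}$, then
$$(e^\alpha-1)(Z-\tilde Z)\le\alpha Z-(e^\alpha-1)\tilde Z+1.$$
Hence $\mathbb E\exp\{|Z-\tilde Z|/(2\sqrt N)\}\le2e$, which proves Statement 1.

Taking $f=\mathbf 1\{0\le t-\tau<s\}$ gives $\|M_a(t)\|_p=O(\sqrt N)$, uniformly in $t$. Choose $u>0$ with $\bar G_a(u)>0$. Then
$$\bar G_a(u)\,[A_a(t)-A_a(t-u)]\le\langle\bar G_a\rangle_a(t)\le N+|M_a(t)|. \tag{A.3}$$
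So the increments of $A_a$ over unit intervals have $L^p$ norm $O(N)$.

The numbers $\bar g_n=\sup_{[n-1,n+1]}g_a$ are summable, because $g_a$ is integrable and has bounded variation. Moreover,
$$\sup_{[t,t+1]}\lambda_a\le\sum_{n\ge0}\bar g_n\,[A_a(t+1-n)-A_a(t-n)], \tag{A.4}$$
and the right side has $L^p$ norm $O(N)$. Since $D_a$ is nondecreasing, (A.1) gives
$$\sup_{[t,t+1]}|M_a|\le\max_{0\le j\le N}|M_a(t+j/N)|+\frac1N\sup_{[t,t+1]}\lambda_a.$$
This has $L^p$ norm $O(N^{1/2+1/p})$. Taking $p\ge10$ shows that $M_a$ is small. The remaining bounds follow from (A.3) and (A.4). ∎

**Lemma A.2.** Fix $N$. As $T\to\infty$, with errors that are $o(T)$ in $L^1$ uniformly over policies,
$$(m_0+m_1)\,[\theta T-D_0(T)]=\int_0^T(Q+\beta I)\,dt+o(T), \tag{A.5}$$
$$NT-(m_0+m_2)D_0(T)=\int_0^TQ\,dt+(m_1-m_2)A_1(T)+o(T). \tag{A.6}$$

*Proof.* Fix $w>0$. The sum $\sum_{n\le A_a(T)}(S_n\wedge w)$ differs from $\int_0^TX_a\,dt$ by at most $Nw+\sum_{n\le A_a(T)}(S_n-w)^+$. It differs from $\mathbb E[S_1\wedge w]\,A_a(T)$ by a stopped martingale with second moment at most $w^2\,\mathbb EA_a(T)$. Use Wald's identity and Lemma A.1, and let $T\to\infty$ and then $w\to\infty$. This gives $\int_0^TX_a\,dt=m_aA_a(T)+o(T)$.

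Now integrate the identities
$$N+\beta C=X_0+X_1+(1+\beta)X_2+Q+\beta I,\qquad N=X_0+X_1+X_2+Q.$$
The result follows because $A_0$ and $A_1+A_2$ are both within $N$ of $D_0$. ∎

Call $\psi$ *admissible* if it is right-continuous, integrable, of bounded variation, and zero on $(-\infty,0)$.

**Lemma A.3.** Let $G$ have a density $g$ and a finite mean $m$. For every admissible $\psi$ there is a finite signed measure $\kappa$ on $[0,\infty)$, of total mass $m^{-1}\int\psi$, such that $\psi=\kappa*\bar G$.

*Proof.* Hats denote Laplace transforms. We use the Paley–Wiener theorem [19, Chapter 2, Theorem 4.1]: if $f\in L^1[0,\infty)$ and $1+\hat f$ has no zero on $\operatorname{Re}z\ge0$, then $1/(1+\hat f)=1+\hat w$ for some $w\in L^1[0,\infty)$.

For $f=\bar G-g$ we have $1+\hat f(z)=(1+z)\widehat{\bar G}(z)$. This equals $m$ at $z=0$. Elsewhere in the closed half-plane, $z\widehat{\bar G}(z)=1-\hat g(z)\ne0$ because $G$ has a density. So the theorem applies.

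Put $\kappa=(\delta_0+w\,dt)*(\psi\,dt+d\psi)$, where $d\psi$ includes the jump at zero. Then $\hat\kappa\,\widehat{\bar G}=\hat\psi$. Thus $\kappa*\bar G=\psi$ almost everywhere, and hence everywhere by right-continuity. Setting $z=0$ gives the total mass. ∎

**Lemma A.4.** Under every policy,
$$X_2\approx\langle\bar G_2\rangle_2,\qquad X_2+J\approx\langle\bar G_{02}\rangle_2. \tag{A.7}$$
There are a fixed finite measure $\nu$ on $[0,\infty)$ and a negligible process $R$ such that, for $t\ge0$,
$$|\lambda_2-\gamma|+|J-\gamma m_0|\le\nu*I+R,\qquad |\lambda_0-\theta|\le\nu*|Y|+R. \tag{A.8}$$
If Station 1 is never used, then also
$$\Big|X_2-\frac{Nm_2}{m_0+m_2}\Big|\le\nu*Q+R. \tag{A.9}$$

*Proof.* The first relation in (A.7) holds because $M_2$ is small. Since $A_\star=N+D_2$ on $[0,\infty)$, (A.1) gives
$$J\approx A_\star-G_0*A_\star\approx G_2*A_2-G_{02}*A_2=\langle\bar G_{02}-\bar G_2\rangle_2.$$
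This proves the second relation.

Convolve $\langle\bar G_2\rangle_2\approx C-I$ with the measure from Lemma A.3. For each admissible $\psi$ we obtain a finite signed measure $\kappa_\psi$ with
$$\langle\psi\rangle_2\approx\gamma\int\psi-\kappa_\psi*I. \tag{A.10}$$
The choices $\psi=g_2$ and $\psi=\bar G_{02}-\bar G_2$ give the first bound in (A.8).

Next, $A_0=N+D_1+A_2-X_2$ and $A_1=D_0-A_2-Q$. Substituting $D_a\approx G_a*A_a$ for $a=0,1$ yields
$$\langle\bar G_{01}\rangle_0\approx N-C+I-G_1*Q+\langle\bar G_1\rangle_2.$$
Apply (A.10) with $\psi=\bar G_1$, and note that $N-C+\gamma m_1=(m_0+m_1)\theta$. Then
$$\langle\bar G_{01}\rangle_0\approx(m_0+m_1)\theta+I-G_1*Q-\kappa_{\bar G_1}*I.$$
Lemma A.3 with $G=G_{01}$ and $\psi=g_0$ gives the second bound in (A.8).

If Station 1 is never used, then $\langle\bar G_{02}\rangle_2\approx X_2+J=N-Q$. Lemma A.3 with $G=G_{02}$ and $\psi=\bar G_2$ gives (A.9). Let $\nu$ be the sum of the total variation measures of all the kernels that occur. ∎

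### A.2 Proof of Statement 1 of Theorem 3.2

**Proposition A.5.** Take any policies and horizons $T=T_N\to\infty$ with $T^{-1}\int_0^T\mathbb E|Y|\,dt=o(N)$. For each fixed $y$,
$$\mathbb E\big(\hat\pi_T(y+1)-\rho\hat\pi_T(y)\big)^+\to0.$$
If the policies always choose Station 2 when $Y=y$, then $\mathbb E|\hat\pi_T(y+1)-\rho\hat\pi_T(y)|\to0$.

*Proof.* By (A.8), the averages of $\mathbb E|\lambda_0-\theta|$ and $\mathbb E|\lambda_2-\gamma|$ over $[0,T]$ are $o(N)$.

Let $\Lambda_a(t)$ be the sum of the hazard rates $(g_a/\bar G_a)(t-\tau_n)$ over the services in progress at Station $a$. This is the intensity of $D_a$ given the observed history. We claim that the average of $\mathbb E|\Lambda_a-\lambda_a|$ is also $o(N)$.

Truncate the hazard rate at a level $w$. By Lemma A.1, the truncated sum is within $O(w\sqrt N)$ of $\langle g_a\wedge w\bar G_a\rangle_a$ in $L^1$. The parts removed from $\Lambda_a$ and from $\lambda_a$ are nonnegative. Each has expected integral over $[0,T]$ at most
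$$\mathbb EA_a(T)\int(g_a-w\bar G_a)^+\,ds.$$
The last integral tends to zero as $w\to\infty$, which proves the claim.

Almost surely no two services end together. The integral of a predictable indicator against $dD_a-\Lambda_a\,dt$ over $[0,T]$ therefore has second moment at most $\mathbb ED_a(T)=O(NT)$. Up to errors that are $o(NT)$ in $L^1$, we conclude the following:

- The number of jumps of $Y$ from $y+1$ to $y$ is $T\gamma\hat\pi_T(y+1)$.
- The number of screenings that end while $Y=y$ is $T\theta\hat\pi_T(y)$.

The second count is at least the number of jumps from $y$ to $y+1$, with equality if Station 2 is always chosen at $y$. The numbers of jumps in the two directions differ by at most one. Divide by $T\gamma$. ∎

*Proof of Statement 1.* The first-moment bound makes every limit point $\pi$ a probability distribution. By Proposition A.5, $\pi(y+1)\le\rho\pi(y)$ for all $y$. The weights
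$$w_b=\frac{\pi(b)-\pi(b+1)/\rho}{1-1/\rho}$$
are thus nonnegative and sum to one. Finally,
$$\sum_bw_b\pi_b(y)=\sum_{b\ge y}\big[\rho^{y-b}\pi(b)-\rho^{y-b-1}\pi(b+1)\big]=\pi(y).\qquad∎$$

### A.3 Proof of Statement 2 of Theorem 3.2

In this section the policy is $\phi_b$. Let $\mathcal R$ be the sum of the absolute values of the following small processes:

- the processes $M_a$ and $R$ of Lemma A.1, for all four streams;
- the process $\sum_{n\ge0}\bar G_{02}(n)R(t-n)$, with $R$ from Lemma A.1 for stream 2;
- the small parts of the negligible errors in Lemma A.4.

Put $\xi=N^{5/8}$. Call an interval *quiet* if $\mathcal R\le\xi$ throughout it. By Markov's inequality, an interval of fixed length is quiet with probability $1-O(N^{-p})$ for every $p$, uniformly in its position. For $s'\le s$ in a quiet interval,
$$\Big|D_a(s',s]-\int_{s'}^s\lambda_a\Big|\le2\xi,\qquad \lambda_a(s)\le KN. \tag{A.11}$$
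Given $\delta>0$, the errors in Lemma A.4 are at most $\delta N$ on every quiet interval that starts late enough. The required starting time does not depend on $N$.

**Lemma A.6.** Let $\vartheta=\min\{\gamma,N/(m_0+m_2)\}$ and $\delta>0$. Fix a sufficiently large $T$. For large $N$, on every quiet interval of length $T$ that starts late enough,

- the average of $X_2$ is at least $\vartheta m_2-\delta N$;
- the average of $X_2+J$ is at least $\vartheta(m_0+m_2)-\delta N$.

*Proof.* Let the interval be $[t_1,t_1+T]$, and fix a small $\eta>0$. At each time $s$, either $X_2=C\ge\vartheta m_2$, or $Q=0$ and the floor gives
$$X_2+J\ge F\ge\vartheta(m_0+m_2)-N^{2/3}-1.$$
By (A.7), for each $s$ in the interval there is $H\in\{G_2,G_{02}\}$, with mean $m(H)\ge m_2$, such that
$$\langle\bar H\rangle_2(s)\ge\vartheta m(H)-\eta N.$$

Choose an integer $U$ for which $\sum_{n\ge U}\bar G_{02}(n)$ is sufficiently small. By Lemma A.1, services that started by time $s-U$ then contribute at most $\eta N$ to $\langle\bar H\rangle_2(s)$. The contribution of the later services is
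$$\int\big[A_2(s)-A_2(s-(u\wedge U))\big]\,H(du)\ge\vartheta m(H)-2\eta N.$$
Put $\vartheta'=\vartheta-3\eta N/m_2>0$ and $e(s)=A_2(s)-\vartheta's$. It follows that
$$e(s)\ge\int e(s-(u\wedge U))\,H(du)+\eta N\ge\inf_{[s-U,s]}e+\eta N.$$

The infimum of $e$ over $[t_1,t_1+T]$ therefore equals its infimum over $[t_1,t_1+U]$, which is at least $A_2(t_1)-\vartheta'(t_1+U)$. Hence
$$A_2(t_1+T-U)-A_2(t_1)\ge\vartheta'(T-2U).$$
For both choices of $H$, this implies
$$\int_{t_1}^{t_1+T}\langle\bar H\rangle_2\,ds\ge\vartheta'(T-2U)\int_0^U\bar H\,ds.$$
Take $\eta$ small, then $U$ large, then $T$ large, and apply (A.7). ∎

When $\rho>1$, fix $\epsilon_0>0$ such that $\theta-\gamma\ge3\epsilon_0N$ and $\gamma\ge2\epsilon_0N$ for large $N$. Fix also an integer $U\ge2/\epsilon_0$.

**Lemma A.7.** Suppose $\rho\ne1$. There are $T$ and $t_0$ such that the following holds whenever $N$ is large, $t\ge t_0$, and $[t-T,t]$ is quiet.

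1. If $\rho>1$, then for every $s\in[t-1,t]$:

   (a) $|\lambda_0-\theta|\le\epsilon_0N$ and $|\lambda_2-\gamma|\le\epsilon_0N$ on $[s-U,s]$;

   (b) $Y(s)\le\max\{b,\ \sup_{[s-U,s]}(F-C-J)\}$;

   (c) $I(s)\le1+\sup_{0\le u\le U}\{D_2(s-u,s]-D_0(s-u,s]\}\le1+4\xi$.

2. If $\rho<1$, then $Q(t)=0$.

*Proof.* Suppose first that $\rho>1$. Let $\delta>0$ be small, choose $V$ with $\nu(V,\infty)\le\delta$, and put $W=2U+2V$. The constants $K$ below do not depend on $\delta$.

*Step 1: if $[s-W,s]\subset[t-T,t]$ and $I\le2\delta N$ on $[s-W,s]$, then (a)–(c) hold at $s$.*

By (A.8),
$$|\lambda_2-\gamma|+|J-\gamma m_0|\le K\delta N\quad\text{on }[s-V-2U,s].$$
Take $s'\in[s-V-U,s]$. For small $\delta$, (A.11) gives $D_2(s'-U,s']\ge\epsilon_0NU-2\xi>N$. So some pair was routed to Station 2 during $(s'-U,s']$. Let $\sigma$ be the last such time. By the definition of $\phi_b$,
$$Y(s')\le Y(\sigma)\le\max\{b,\ F-C-J(\sigma)\}.$$
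This proves (b). Since $F\le C+\gamma m_0$, it also shows that $|Y|\le K\delta N$ on $[s-V-U,s]$. Now (A.8) gives $|\lambda_0-\theta|\le K\delta N$ on $[s-U,s]$. Thus (a) holds for small $\delta$.

While $I>0$, every screened job goes to Station 2. If $I>0$ throughout $[s-U,s]$, then (a) and (A.11) give $I(s)\le N-\epsilon_0NU+4\xi<0$, which is impossible. So either $I(s)=0$, or there is a last time $\sigma\in(s-U,s]$ at which $I$ jumps from 0 to 1. In the latter case,
$$I(s)=1+D_2(\sigma,s]-D_0(\sigma,s].$$
Together with (a) and (A.11), this proves (c).

*Step 2: for suitable $T$, we have $I\le\delta N$ on some interval of length $W$ inside $[t-T,t-1]$.*

By (A.11), $I(s)\le I(s')+KN(s-s')+2\xi$ for $s'\le s$. With $u=\min\{1,\delta/(4K)\}$, averaging over $s'$ gives
$$I(s)\le\frac1u\int_{s-u}^sI\,ds'+\frac{\delta N}4+2\xi. \tag{A.12}$$
Let $T-1$ be a large multiple of $W+1$, and divide $[t-T,t-1]$ into blocks of length $W+1$. Here $\vartheta m_2=C$, so Lemma A.6 makes the average of $I$ as small a fraction of $N$ as we wish. In particular, some block has $\int I\le\delta uN/2$. By (A.12), $I\le\delta N$ during its last $W$ time units.

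*Step 3: the bound $I\le\delta N$ persists until time $t$.*

At a first later time $s$ with $I(s)>\delta N$, we would have $I\le\delta N+1$ on $[s-W,s]$. Step 1 would give $I(s)\le1+4\xi\le\delta N$, a contradiction. Hence Step 1 applies to every $s\in[t-1,t]$, which proves Statement 1.

Now suppose $\rho<1$. Then $F=N$, Station 1 is never used, and $X_2+J=N-Q$. Take $W$ with $\nu(W,\infty)\le\delta$. If $Q\le2\delta N$ on $[s-W,s]$, then (A.9) gives
$$X_2(s)\le\frac{Nm_2}{m_0+m_2}+K\delta N<C$$
for small $\delta$, and so $Q(s)=0$. This replaces Step 1. Lemma A.6 makes the average of $Q$ small, and $Q(s)\le Q(s')+D_0(s',s]$. Steps 2 and 3 therefore apply with $Q$ in place of $I$. ∎

*Proof of Statement 2 of Theorem 3.2.* Let $\mathcal E$ be the event that $[t-T,t]$ is quiet, where $t\ge t_0$.

We first bound $I$. By (c), on $\mathcal E$ and for $\alpha>0$,
$$e^{\alpha I(t)}\le e^\alpha\sum_{n=0}^{UN-1}\exp\Big\{\alpha D_2\big(t-\tfrac{n+1}N,t\big]-\alpha D_0\big(t-\tfrac nN,t\big]\Big\}.$$
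Apply (A.2) with $f(\tau,s)=\mathbf 1\{t'<\tau+s\le t\}$, for which $Z=D_a(t',t]$ and $\tilde Z=\int_{t'}^t\lambda_a$. By (a) and the Cauchy–Schwarz inequality, the expectation on $\mathcal E$ of the $n$th term is at most
$$\exp\Big\{\tfrac12(e^{2\alpha}-1)\big(\tfrac\gamma N+\epsilon_0\big)(n+1)-\tfrac12(1-e^{-2\alpha})\big(\tfrac\theta N-\epsilon_0\big)n\Big\}.$$
For a small fixed $\alpha$, this is at most $Ke^{-\alpha\epsilon_0n/2}$. Since $I\le N$ off $\mathcal E$, we obtain
$$\sup_{t\ge t_0}\mathbb EI(t)^2=O(1). \tag{A.13}$$

Next we show that the floor is inactive. By (c), $\|\sup_{[t-1,t]}I\|_p=O(\xi)$ for $t\ge t_0$ and every $p$. Choose $t_N\ge\max\{1,t_0\}$ so large that $N\omega$, and the contribution to $\nu*I$ from times before $t_0$, are both at most 1 after time $t_N-U$. Then (A.8) gives
$$\Big\|\sup_{[t-U,t]}|J-\gamma m_0|\Big\|_p=O(\xi),\qquad t\ge t_N.$$
Recall that $\xi=N^{5/8}$ and $F-C\le\gamma m_0-N^{2/3}$. Markov's inequality and (b) therefore show that, for every $p$,
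$$\sup_{t\ge t_N}\mathbb P(Y(t)>b)=O(N^{-p}). \tag{A.14}$$

Take any horizons $T_N\ge N^3t_N$, and write $\hat\pi=\hat\pi_{T_N}$. By (A.13) and (A.14),
$$\mathbb E\sum_yy^2\hat\pi(y)=O(1),\qquad \mathbb E\sum_{y>b}\hat\pi(y)\to0.$$
Proposition A.5 gives $\mathbb E|\hat\pi(y)-\rho^{y-b}\hat\pi(b)|\to0$ for each $y\le b$. The second-moment bound controls the tails. Since $\hat\pi$ has total mass one, it follows that $\hat\pi(b)\to1-1/\rho$ in $L^1$, and then that
$$\mathbb E\sum_y(1+|y|)\,|\hat\pi(y)-\pi_b(y)|\to0.$$
The horizons $T_N\ge N^3t_N$ were arbitrary, so the statement follows. ∎

### A.4 Proof of Theorem 3.1

We first establish two facts about the system with infinite backlog:
$$\limsup_{N\to\infty}\Big[\limsup_{T\to\infty}\,\sup_\phi\frac{\mathbb ED_0(T)}T-\Theta\Big]\le0, \tag{A.15}$$
$$\lim_{N\to\infty}\limsup_{T\to\infty}\ \mathbb E\Big|\frac{D_0(T)}T-\Theta\Big|=0\quad\text{under }\phi_{b^*}. \tag{A.16}$$

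Suppose $\rho>1$ and (A.15) fails. By (A.5), along a subsequence there are policies and horizons $T_N\to\infty$ for which the average of $\mathbb E(Q+\beta I)$ converges to a limit below $L^*$. By Statement 1 of Theorem 3.2 and Fatou's lemma, this limit is at least a mixture of the numbers $L(b)$. That contradicts $L^*=\min_bL(b)$. Relation (A.16) follows from (A.5) and Statement 2 of Theorem 3.2.

If $\rho<1$, (A.15) follows from (A.6). Lemma A.7 gives $\sup_{t\ge t_0}\mathbb EQ(t)\to0$ under $\phi_{b^*}$, so (A.6) also yields (A.16).

Now fix a large $N$. Couple the system with $i$ jobs to the system with infinite backlog until the latter starts its $(i+1)$st screening. Below, $D_0$ refers to the latter system.

Before that time, the finite system has $i-D_0(t)$ jobs at Station 0. Afterwards $D_0\ge i-N$, and the finite system has no jobs waiting for a screening. Its expected total screening time is $im_0$. The expected total times spent by jobs at Stations 1 and 2 are at most $im_1$ and $Nim_2$. Therefore
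$$h_0\int_0^\infty\mathbb E(i-N-D_0(t))^+dt\le v^\phi(i)\le h_0\int_0^\infty\mathbb E(i-D_0(t))^+dt+K_Ni, \tag{A.17}$$
where $K_N$ denotes a constant that may depend on $N$ and on the holding costs.

*Lower bound.* By (A.15), $\mathbb ED_0(t)\le(\Theta+\epsilon/2)t+K_N$ for all $t$ and all policies. Jensen's inequality and (A.17) give, for large $i$,
$$v(i)\ge\frac{h_0(i-N-K_N)^2}{2(\Theta+\epsilon/2)}\ge\frac{h_0i^2}{2(\Theta+\epsilon)}.$$

*Upper bound.* Let $\sigma_i$ be the time of the $i$th screening completion. At least $C$ servers are in service at all times. Hence $C\sigma_i$ is at most the sum of the first $i+N$ service times at each of the three stations. Put $t^*=2(m_0+m_1+m_2)i/C$. The law of large numbers in $L^1$ gives $\mathbb E(\sigma_i-t^*)^+=o(i)$. Times after $t^*$ thus contribute $o(i^2)$ to the right side of (A.17).

By (A.16), there are $\epsilon_N\to0$ such that, under $\phi_{b^*}$,
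$$\mathbb E(i-D_0(t))^+\le(i-\Theta t)^++\epsilon_Nt+K_N.$$
Integrating over $[0,t^*]$ gives
$$\limsup_{i\to\infty}\frac{v^{\phi_{b^*}}(i)}{h_0i^2}\le\frac1{2\Theta}+\frac{K\epsilon_N}{N^2}.$$
Since $\Theta\le KN$, the right side is less than $1/(2(\Theta-\epsilon))$ for large $N$. This proves (3.1). ∎

### A.5 Proof of Theorem 3.3

*Proof of Statement 1.* Put $\mu_a=1/m_a$, $\delta=\mu_2-\mu_1>0$ and $x=X_0-\theta m_0$. The system is a finite Markov chain with one recurrent class. We have $Q=0$ and $X_1=(\theta-\gamma)m_1-x+I$. Its generator $\mathcal L$ satisfies
$$\tfrac12\mathcal L(I^2)=-I\,(\theta-\gamma+\mu_2I+\mu_0x)+O(N),$$
$$\tfrac12\mathcal L(x^2)=-x\,\big((\mu_0+\mu_1)x+\delta I\big)+O(N).$$
Therefore
$$\tfrac12\mathcal L(\delta I^2+\mu_0x^2)\le-\delta(\theta-\gamma)I-(\delta I+\mu_0x)^2+O(N).$$
Taking stationary expectations gives $\mathbb EI=O(1)$, because $\theta-\gamma$ is of order $N$. Now apply (A.5). ∎

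For Statement 2 we need a deterministic lemma.

**Lemma A.8.** Let $N=kC$ with $k\ge2$, and put $\eta=\Delta/(4k)$. Suppose that
$$z_p(n+1)=z_p(n)+\Delta\,\mathbf 1\{p\in B_n\}+\zeta_p(n),\qquad|\zeta_p(n)|\le\eta,$$
for $p=1,\dots,N$, where $B_n$ indexes the $C$ smallest values of $z(n)$. If the range of $z(0)$ is at most $2\Delta$, then the range of $z(n)$ is at most $3\Delta$ for all $n$.

*Proof.* It suffices to show that the range is at most $3\Delta$ for $n\le2k$ and at most $2\Delta$ at $n=2k$. Fix $p\ne q$ and let $d=z_p-z_q$. Over $2k$ steps, the terms $\zeta$ change $d$ by at most $4k\eta=\Delta$ in total. Say that $p$ is *selected* at step $s$ if $p\in B_s$.

Suppose $p$ is selected without $q$ at some step before $n$. At the last such step $s$ we have $d(s)\le0$, so $d(n)\le2\Delta$. Otherwise $d(n)\le d(0)+\Delta\le3\Delta$. This proves the first bound.

For the second, we may assume that $p$ is never selected without $q$. If $q$ is ever selected without $p$, then $d(2k)\le d(0)\le2\Delta$. It remains to treat the case where $p$ and $q$ have the same status at each of the steps $0,\dots,2k-1$.

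**Case 1: their status changes between steps $s$ and $s+1$.** Since $|B_n|$ is constant, another index $o$ changes status in the opposite direction. Then one of the following pairs of inequalities holds:

- $z_p(s)\le z_o(s)$ and $z_o(s+1)\le z_q(s+1)$;
- $z_o(s)\le z_q(s)$ and $z_p(s+1)\le z_o(s+1)$.

Each pair gives $d(s+1)\le\Delta+2\eta$. Hence $d(2k)\le\Delta+4k\eta=2\Delta$.

**Case 2: neither is ever selected.** There are $2N$ selections in all, so some $o$ is selected at least twice. At its second selection $s$,
$$z_q(s)\ge z_o(s)\ge z_o(0)+\Delta-s\eta.$$
Thus $z_q(2k)\ge z_o(0)+\Delta-2k\eta$. Since $z_p(2k)\le z_p(0)+2k\eta$, we get $d(2k)\le2\Delta$.

**Case 3: both are always selected.** There are $2N(k-1)\ge2N$ non-selections, so some $o$ is passed over at least twice. At the second such step $s$,
$$z_p(s)\le z_o(s)\le z_o(0)+(s-1)\Delta+s\eta.$$
Thus $z_p(2k)\le z_o(0)+(2k-1)\Delta+2k\eta$. Since $z_q(2k)\ge z_q(0)+2k\Delta-2k\eta$, we again get $d(2k)\le2\Delta$. ∎

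*Proof of Statement 2.* Give each server its own sequence of service times at each station. We construct a schedule with no waiting and then check that the never-wait rule produces it.

Let $x_p(0)$ be the end of server $p$'s first screening. In round $n$, the $C$ servers with the smallest $x_p(n)$ use Station 2 for their next $r$ jobs. The other servers use Station 1 for one job. Let $x_p(n+1)$ be the end of the screening that follows these jobs.

A server performs at most $2r$ services in a round, and their total deviation from the means is at most $\Delta/(4k)$. Since $r(m_0+m_2)=m_0+m_1+\Delta$, the variables
$$z_p(n)=x_p(n)-n(m_0+m_1)$$
satisfy the hypotheses of Lemma A.8. For every $n$, the times $x_p(n)$ therefore lie in an interval of length at most $3\Delta$.

Every service lasts longer than $3\Delta$. At the first of the times $x_p(n)$, all servers are thus at Station 0. No second-stage service ends before the last of these times. Hence exactly the earliest $C$ servers find a free position. All other decisions in the round are made by these $C$ servers, before the next round begins, and each finds a free position. So the schedule is that of the never-wait rule.

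Each round contains $C(k-1+r)$ screenings. In each round, the average of the $x_p$ increases by at least
$$m_0+m_1+\frac\Delta k-\frac\Delta{4k}\ge m_0+m_1.$$
Consequently,
$$D_0(t)\le\frac{C(k-1+r)}{m_0+m_1}\,t+O(N)=\chi\theta t+O(N).$$

Finally, the lower bound in (A.17) shows that the never-wait rule costs at least $(1-o(1))\,h_0i^2/(2\chi\theta)$ as $i\to\infty$. Comparison with (3.1) gives the cost ratio, since $\Theta/\theta\to1$. ∎
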